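# Fast Exact Simulation of Memoryless Channels within a Constant of the Optimal Campbell Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation needed to simulate $n$ uses of a memoryless channel exactly when the message is charged Campbell's exponential cost of a fixed order $t>0$. The known general protocols that come within a constant of the minimum cost take exponential or infinite expected time. We give a protocol that comes within a constant number of bits of the minimum, at every blocklength, in $O(n)$ expected operations on real numbers and randomly accessible common randomness. If the information density is constant, the time is polynomial instead of linear. The protocol applies to i.i.d. inputs on general alphabets. It requires a moment condition and a possibly wasteful one-letter simulator, and both requirements are met by every discrete memoryless channel and by the Gaussian channel with Gaussian input. Its cost is $nI^{\rm s}_{1+t}(X;Y)+\frac12\log n+O(1)$ for nonsingular channels and $nI^{\rm s}_{1+t}(X;Y)+O(1)$ for singular ones, where $I^{\rm s}$ is Sibson's information. Outside one degenerate case, the time stays polynomial even when conditioned on the input and output. The constants depend on the channel and on $t$, and the result does not cover expected length ($t=0$).

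## I. Introduction

In exact channel simulation, a sender observes $X^n$ and transmits a binary message. From this message and a shared source of randomness, the receiver must produce $Y^n$ with exactly the distribution $W^{\otimes n}(\cdot\mid X^n)$. Hill, Alajaji and Linder [1] proposed to measure the message length $\ell$ by Campbell's cost [2],
$$L(t)=\frac1t\log \mathbb E\big[2^{t\ell}\big],\qquad t>0,$$
the quantity that governs buffer overflow [3]. They bounded it by Rényi divergences and by Sibson's information. Flamich, Hill, Alajaji and Linder [4] have since determined its minimum to within a constant.

Both achievability results use the Poisson functional representation [5], which cannot be run at large blocklengths. A sampler for $P^{\otimes n}$ that picks its output among independent draws from $Q^{\otimes n}$ must inspect at least $2^{nD_\infty(P\|Q)}$ draws on average; see [6]. The usual remedy is to cut the input into short blocks. In polynomial time the blocks have length $O(\log n)$, and for a nonsingular channel the total loss is at least of order $n\log\log n/\log n$ bits.

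We show that under the Campbell cost, and under mild assumptions, a loss of $O(1)$ bits is achievable in linear expected time.

The reason is particular to $t>0$. The cost is dominated by rare outcomes on which $(X^n,Y^n)$ follows a tilted distribution. On those outcomes an optimal message has a rate $R$ that is, in nondegenerate cases, *strictly smaller* than the mutual information of the tilted distribution. A random codebook of rate $R$ therefore almost never contains a suitable output, but the sender must notice when it does. This is the advantage of looking ahead that was observed in [1]. It is also a channel decoding problem at a rate below the mutual information, and sequential decoding of tree codes solves such problems quickly. Our work is to make this exact, and to lose only a constant number of bits in doing so.

Section II gives definitions, earlier work and a summary of results. Section III proves the lower bound. Section IV constructs the protocol and bounds its cost, and Section V bounds its running time. Section VI gives consequences and examples.

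*Notation:* Logarithms are binary, $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. The letter $c$ denotes a finite constant that may change from line to line. Constants never depend on $n$.

## II. Preliminaries and Contributions Summary

### A. Rényi Information Measures

Let $W$ be a channel between Polish spaces, with input distribution $P_X$ and joint distribution $P_{XY}$. Let $Q$ be a *proposal* distribution with $W(\cdot\mid x)\ll Q$ for almost every $x$. Define
$$r(x,y)=\frac{dW(\cdot\mid x)}{dQ}(y),\qquad \xi=\log r(X,Y),\qquad C=D_{1+t}(P_{XY}\|P_X\times Q)=\frac1t\log\mathbb E\,2^{t\xi}.$$
We call $\xi$ the *information density*. Note that $C\ge0$ and $\mathbb E\,2^{-\xi}\le1$. The order $1+t$ is written $1/\alpha$ in [1].

Sibson's information $I^{\rm s}_{1+t}(X;Y)$ is the minimum of $C$ over $Q$ [7]. When it is finite, the minimizer $Q^*$ has $P_Y$-density proportional to $\big(\mathbb E_X[(dW(\cdot\mid X)/dP_Y)(y)^{1+t}]\big)^{1/(1+t)}$. Hence, for $Q=Q^*$,
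$$\int r(x,y)^{1+t}P_X(dx)=2^{tC}\quad\text{for }Q\text{-a.e. }y. \tag{1}$$

The channel is *singular* if $\xi$ is almost surely a function of $Y$. This property does not depend on $Q$. We put $\rho_n=0$ for singular channels and $\rho_n=\frac12\log n$ otherwise.

For $C<\infty$, the *tilted distribution* is $d\tilde P=2^{t(\xi-C)}dP_{XY}$. Expectation under it is written $\tilde{\mathbb E}$.

### B. Problem Setup

The input $X^n$ is i.i.d. with distribution $P_X$ and independent of the common randomness $Z$. The sender may also use private randomness. For each value of $Z$ the possible messages form a prefix-free set, and the output is a function of $Z$ and the message. A protocol is *exact* if its output has distribution $W^{\otimes n}(\cdot\mid x^n)$ for almost every $x^n$. Let $L_n^*(t)$ be the infimum of $L(t)$ over all exact protocols, with no limit on computation.

**Assumption 1.** For some $t'\in(t,t+1]$:

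1. $\mathbb E\,2^{t'\xi}<\infty$;
2. we are given an exact protocol $\Pi$ for $n=1$ whose message $M$ satisfies $\mathbb E\,2^{t'|M|}<\infty$.

If $r$ is bounded, the assumption holds with $\Pi$ being rejection sampling followed by an Elias code. Throughout, this means the prefix code of [8] that spends at most $2\log j+1$ bits on the integer $j\ge1$.

The *running time* $T$ counts the operations of both parties. An operation is one of the following: an elementary operation on real numbers, an evaluation of $r$, a call to $\Pi$, or the reading of one random variable. Shared variables are read by address, just as the receiver in [1] reads the $K$th shared sample. Remark 1 shows how to do without this. For a singular channel, with $\xi=g(Y)$, evaluating $g$ is also one operation.

### C. Prior Work

For expected length, the minimum cost is within a logarithmic term of the mutual information [9], [5]. Sriramu and Wagner [10] showed that the coefficient of $\log n$ is $0$ for singular and $\frac12$ for nonsingular memoryless channels. For $t>0$, the one-shot characterization in [4, Thm. 3] is tight within a constant. Theorem 1 below is the analogue of [10] for $t>0$. It can presumably also be extracted from [4], and we include a short direct proof.

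Fast exact protocols are known for one-dimensional targets [11]. Polar codes give fast protocols that approach the mutual information rate for certain classes of channels [12], and [13] gives a scalable scheme for discrete inputs and continuous outputs. These works address expected length. Beam search has been used as an inexact heuristic [14]. We know of no earlier polynomial-time protocol for general memoryless channels that is within $O(\log n)$ bits of the optimal Campbell cost.

Our construction borrows several tools. The pruning rule is that of sequential decoding [15], whose connection with Rényi entropy is due to Arıkan [16]. Tree search for source coding appears in [17]. Lemma 1 is an instance of the size-biased tree construction [18], which also underlies particle Markov chain Monte Carlo [19]. The exponential race is the finite form of [5], and its top-down implementation comes from [20], [11].

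### D. Contributions

Under Assumption 1, we prove the following.

- There is an exact protocol with $L(t)\le nC+\rho_n+O(1)$ (Theorem 2). For $Q=Q^*$ this is within a constant of $L_n^*(t)$ (Theorem 1).
- Its expected running time is $O(n)$ unless $\xi$ is constant (Theorem 3(i)).
- Unless $\xi$ is a nonconstant function of $X$ alone, its running time is polynomial, with an exponential tail, conditionally on $(X^n,Y^n)$ (Theorem 3(ii)). The protocol is then fast even on the rare outcomes that determine the cost.

Section VI applies these results to the exact sampling problem of [1] and to discrete channels with arbitrary inputs.

## III. Lower Bound on the Campbell Cost

**Theorem 1.** *If $I^{\rm s}_{1+t}(X;Y)<\infty$, then $L_n^*(t)\ge nI^{\rm s}_{1+t}(X;Y)+\rho_n-O(1)$.*

We use the Kolmogorov–Rogozin inequality [21] in the following form. Let $0<\delta<1$. Suppose that a sum of independent variables has $k$ terms that each give probability at most $1-\delta$ to every interval of length $\delta$. Then the sum gives probability at most $c_\delta/\sqrt k$ to every interval of length one.

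*Proof.* Take $Q=Q^*$, fix an exact protocol, and let $S=\sum_{i\le n}\log r(X_i,Y_i)$. Reweight the whole probability space by $2^{t(S-nC)}$ and call the result $\tilde{\mathbb P}$. By exactness, the pairs $(X_i,Y_i)$ are i.i.d. $\tilde P$ under $\tilde{\mathbb P}$, and
$$L(t)=nC+\frac1t\log\tilde{\mathbb E}\,2^{t(\ell-S)}. \tag{2}$$
By (1), $\tilde P(dx\mid y)=2^{-tC}r(x,y)^{1+t}P_X(dx)$.

We first find a set $G$ of output sequences, all of whose letters satisfy (1), such that $\tilde{\mathbb P}(Y^n\in G)\ge\frac12$ and
$$\tilde P\big(S\in[a,a+1]\mid Y^n=y^n\big)\le\varepsilon_n:=c\,2^{-\rho_n}\qquad(a\in\mathbb R,\ y^n\in G).$$
For a singular channel this is trivial. For a nonsingular channel, there are $\delta>0$ and a set $B$ with $\tilde P(Y\in B)>0$ such that, for $y\in B$, the conditional law of $\xi$ gives probability at most $1-\delta$ to every interval of length $\delta$. Require sequences in $G$ to have at least $n\tilde P(Y\in B)/2$ letters in $B$. Both properties then hold for large $n$. Smaller $n$ are absorbed in the $O(1)$ term.

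Let $y_\mu$ be the output decoded from message $\mu$ and $Z$. On the event $j-1<\ell-S\le j$ we have $1\le2^{j-\ell+S}$. Bounding the contribution of the transmitted message by a sum over all messages gives
$$\tilde{\mathbb P}(Y^n\in G,\ j-1<\ell-S\le j)\le2^j\,\mathbb E_Z\sum_{\mu:\,y_\mu\in G}2^{-|\mu|}\,\tilde P\big(j-1<|\mu|-S\le j\mid Y^n=y_\mu\big).$$
By Kraft's inequality, the right side is at most $2^j\varepsilon_n$. These bounds sum to at most $\frac14$ over the integers $j\le j_0:=\lfloor\log(1/\varepsilon_n)\rfloor-3$. Thus $\tilde{\mathbb P}(\ell-S>j_0)\ge\frac14$, and (2) gives $L(t)\ge nC+j_0-2/t$. ∎

## IV. Upper Bound using Sequential Decoding

**Theorem 2.** *Fix $t>0$ and a proposal $Q$ satisfying Assumption 1. The protocol below is exact and has*
$$L(t)\le nC+\tfrac12\log n+O(1).$$
*If the channel is singular, the variant in Appendix C is exact and has $L(t)\le nC+O(1)$.*

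The protocol produces its output in *phrases*. A phrase either covers all remaining letters or ends with an *escape*, which is one letter sent by $\Pi$. Under the true distribution, phrases are typically short and cheap to find. Under the tilted distribution, there are only a few escapes before one phrase covers the rest of the block.

### A. Parameters

Under $\tilde P$, the moment generating function of $\xi$ is finite near zero. Put
$$R=\tilde{\mathbb E}\,\xi,\qquad \psi(x)=\int r(x,y)^{1+t}Q(dy)\ge1,$$
$$\Delta=D(\tilde P\|P_{XY})=t(R-C),\qquad \Delta'=D(\tilde P_{Y|X}\|W\mid\tilde P_X)=tR-\tilde{\mathbb E}\log\psi(X).$$
Then $0\le\Delta'\le\Delta$. Moreover, $\Delta=0$ exactly when $\xi$ is constant, and $\Delta'=0$ exactly when $\xi$ is a function of $X$.

Let $\kappa=\Delta'/(4+2t)$ if $\Delta'>0$, and $\kappa=\Delta/(4+2t)$ otherwise. For a constant $A\ge4$, to be chosen later, define
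$$b_i=A\log(i+2),\qquad \theta_0=0,\qquad \theta_i=\lceil(R+\kappa)i+3b_i\rceil\quad(i\ge1).$$

### B. The Protocol

Suppose that $m$ letters remain, with inputs renamed $x_1,\dots,x_m$. The sender makes independent *trials* until one succeeds. Each trial of each phrase uses fresh common randomness and consists of a search in a tree followed by a race.

**The tree.** For $0\le i\le m$, the nodes of depth $i$ are labelled by the strings in $\{0,1\}^{\theta_i}$. The parent of a node is obtained by truncating its label. Each node $v$ of depth $i\ge1$ carries an independent sample $U_v\sim Q$ and an independent copy of the randomness of $\Pi$. Running this copy on $x_i$ gives a message $M_v$ and an output $U_v'$. Define scores by
$$\imath(\text{root})=0,\qquad \imath(v)=\imath(\text{parent of }v)+\log r(x_i,U_v).$$
A node $v$ of depth $i$ is *regular* if
$$\imath(v)\le(R+\kappa)i+b_i\quad\text{and}\quad \imath(v)-\imath(v')\ge(R-\kappa)(i-j)-b_i \tag{3}$$
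for every ancestor $v'$, where $j$ is the depth of $v'$. The root is regular.

**The search.** The sender keeps a first-in, first-out queue of nodes and a list of weighted *candidates*. A queued node $v$ of depth $i$ has weight
$$w_v=2^{\imath(\text{parent of }v)-\theta_i}.$$
Let $\Omega$ be the total weight of the queue and the list. Initially the queue holds all nodes of depth one, so $\Omega=1$.

A node leaving the queue is *open* if its parent is regular and no alarm has been raised in this trial. Otherwise it is *closed*. A node $v$ of depth $i$ is processed by the following three steps.

1. If $v$ is closed, or if $r(x_i,U_v')>2^{b_i}$, list an *escape candidate* at $v$ with weight $w_v$. Its word consists of the $U$'s on the path to the parent of $v$, followed by $U_v'$.
2. Suppose that $v$ is open and $0<r(x_i,U_v)\le2^{b_i}$. If $i<m$, enqueue all children of $v$; their total weight is $w_vr(x_i,U_v)$. If $i=m$, list a *full candidate* at $v$ with that weight. Its word consists of the $U$'s on the path to $v$.
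3. If now $\Omega>2-\frac1{i+1}$, raise the *weight alarm*.

When $\Delta'>0$ there is also a *size alarm*. It is raised if the queue holds more than $2^{(5+t)b_i}$ nodes when the processing of depth $i$ begins.

Processing a closed node leaves $\Omega$ unchanged. An open node has $w_v\le2^{-2b_i}$ by (3), and processing it changes $\Omega$ by $w_v(\eta_v-1)$, where
$$\eta_v=r(x_i,U_v)\mathbf 1\{r(x_i,U_v)\le2^{b_i}\}+\mathbf 1\{r(x_i,U_v')>2^{b_i}\}.$$
Since $\mathbb E\eta_v=1$ and $0\le\eta_v\le2^{b_i}+1$, this change has mean zero and satisfies
$$w_v(\eta_v-1)\le2^{-b_i},\qquad \operatorname{Var}\big(w_v\eta_v\mid w_v\big)\le2^{-b_i}w_v. \tag{4}$$
In particular, $\Omega<3$ at all times.

**The race.** A candidate of depth $k$ and weight $w$ has *height* $h=\lceil(\theta_k+\log w)^+\rceil$. By (3) and the bound on $r$ in step 2, $w\le1$, so $h\le\theta_k$.

For each combination of type (escape or full), depth $k$ and height $h$, the common randomness contains an array of i.i.d. standard exponentials indexed by $\{0,1\}^{\theta_k}$. Each candidate reads the entry at its own label in its own array. The sender adds a dummy competitor of weight $3-\Omega$, with a private standard exponential as its entry. The competitor with the smallest ratio of entry to weight wins. The trial succeeds if the winner is not the dummy, and the winner's word is then the next phrase.

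**The message.** Let $J$ be the index of the successful trial. Let the winner have node $v$, depth $k$ and height $h$. Consider the entries of its array whose labels agree with its label in the first $h$ bits, and let $N$ be the rank of its entry among them, counting from the smallest.

The sender transmits, in order:

- the type bit, and $J$ and $N$ in the Elias code;
- for an escape, $k$ and $h+1$ in the Elias code;
- for a full candidate, the quotient $q$ and remainder of $h-\lfloor mR\rfloor$ on division by $\lceil\sqrt m\rceil$, using a sign bit, the Elias code for $|q|+1$, and a fixed-length code for the remainder;
- the first $h$ bits of the label;
- for an escape, the message $M_v$.

The receiver finds the $N$th smallest entry below the transmitted prefix. This identifies $v$, and hence the word. Every field is self-delimiting given the earlier ones, so the messages are prefix-free. Appendix B shows how to implement the arrays efficiently.

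### C. Exactness and Cost

We analyze the winner through the following *spine experiment*. Draw a uniformly random bit string. Its prefixes label a path $v_1,\dots,v_m$, called the spine. Independently, run $\Pi$ once on each $x_i$, obtaining outputs $Y_i$ and messages $M_i$. Then perform the search, making one substitution just before each $v_i$ is processed.

- If $v_i$ is open and $r(x_i,Y_i)\le2^{b_i}$, replace $U_{v_i}$ by $Y_i$. If $i=m$, mark the full candidate at $v_m$.
- Otherwise, replace the run of $\Pi$ at $v_i$ by the run that produced $Y_i$. Mark the escape candidate at $v_i$, and make no further substitutions.

Since $r(x_i,Y_i)>0$ almost surely, exactly one candidate is marked.

**Lemma 1.** *Given the input, a trial succeeds with probability $\frac13$. Conditioned on success, the tree and the winner have the same joint law as the tree and the marked candidate in the spine experiment.*

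*Proof.* Fix a node of depth $k$ and a type. The spine passes through this node with probability $2^{-\theta_k}$. Whether a node is open depends only on nodes processed before it. Hence a substitution of the first kind multiplies the density of the tree by
$$r(x_i,U_{v_i})\,\mathbf 1\{v_i\text{ open},\ r(x_i,U_{v_i})\le2^{b_i}\}.$$
A substitution of the second kind multiplies it by the indicator of the condition in step 1. The product of these factors and $2^{-\theta_k}$ is the weight $w$ of the candidate, taken to be zero if the candidate is not listed.

So, for every set $\mathcal B$ of trees, the probability that the tree lies in $\mathcal B$ and this candidate is marked equals $\mathbb E[w\mathbf 1_{\mathcal B}]$. In a trial, the probability that the tree lies in $\mathcal B$ and this candidate wins equals $\mathbb E[w\mathbf 1_{\mathcal B}]/3$. Summing over candidates proves both claims. ∎

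**Lemma 2.** *Given the input, the successful tree and the winner, we have $\mathbb P(J>j)=(2/3)^j$ and $\mathbb P(N>j)\le4^{-j}$ for all integers $j\ge0$.*

*Proof.* The first claim follows from Lemma 1. The winning ratio $\tau$ is exponential with rate 3 and is independent of the tree and the winner. The winner's entry is $w\tau\le2^{h-\theta_k}\tau$.

Given $\tau$, the other entries are independent. Each is a standard exponential, increased by $w'\tau$ if it is read by a candidate of weight $w'$. Fewer than $2^{\theta_k-h}$ of them lie below the transmitted prefix, so $N-1$ is stochastically dominated by a Poisson variable of mean $\tau$. Averaging over $\tau$ gives the second claim. ∎

Now let the inputs in the spine experiment be i.i.d. $P_X$, and put $S_j=\sum_{i\le j}\log r(X_i,Y_i)$. Let $\mathbb P_j$ be the law of the experiment reweighted by $2^{t(S_j-jC)}$. This makes the first $j$ pairs $(X_i,Y_i)$ i.i.d. $\tilde P$, and leaves the conditional law of everything else unchanged. Let $\mathcal E_k$ be the event that the marked candidate is an escape of depth $k$.

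**Lemma 3.** *There are $\gamma>0$ and $c<\infty$, independent of $A$, $m$ and $k$, such that*
$$\mathbb P_{k-1}(\mathcal E_k)\le c\,(k+1)^{4-\gamma A}.$$

The proof is in Appendix A.

*Proof of Theorem 2.* We first prove exactness. By Lemma 1, the first phrase has the law of $Y^K$, where $K$ is the depth of the marked candidate. The event $\{K=k\}$ does not involve $Y_{k+1},\dots,Y_m$. Given $K=k$ and $Y^k$, these letters therefore have law $\prod_{i>k}W(\cdot\mid x_i)$. By induction on $m$, the later phrases have this same law. The whole output thus has the law of $Y^m$.

For the cost, let $\ell_m$ be the total message length for $m$ letters, and put $\Phi(m)=\mathbb E\,2^{t(\ell_m-mC)}$, with $\Phi(0)=1$. An escape phrase of depth $k$ costs at most
$$S_{k-1}^++|M_k|+2\log\big(JNk(\theta_k+1)\big)+c$$
bits. A full phrase costs at most
$$S_m^++\tfrac12\log m+2\log\Big(4+\frac{|S_m-mR|}{\sqrt m}\Big)+2\log(JN)+c$$
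bits.

By Lemma 2, the factor $(JN)^{2t}$ has bounded conditional expectation. Once it is removed, the contribution of an escape of depth $k$ depends on the input only through $X^k$. The later phrases depend only on the remaining inputs and on fresh randomness. Writing $S^+=S+S^-$ and changing measure, we obtain
$$\Phi(m)\le\sum_{k=1}^m e_k\,\Phi(m-k)+f_m, \tag{5}$$
where
$$e_k=c\,\big(k(\theta_k+1)\big)^{2t}\,\mathbb E_{k-1}\big[2^{t(S_{k-1}^-+|M_k|)}\mathbf 1_{\mathcal E_k}\big],$$
$$f_m=c\,m^{t/2}\,\mathbb E_m\Big[2^{tS_m^-}\Big(4+\frac{|S_m-mR|}{\sqrt m}\Big)^{2t}\Big].$$

Since $\tilde{\mathbb E}\,2^{-(1+t)\xi}=2^{-tC}\,\mathbb E\,2^{-\xi}\le1$ and $t'\le1+t$, we have
$$\mathbb E_j\,2^{t'S_j^-}\le2\qquad\text{for all }j. \tag{6}$$
Under $\mathbb P_m$, every moment of $|S_m-mR|/\sqrt m$ is bounded in $m$, by the Marcinkiewicz–Zygmund inequality. Hölder's inequality and (6) then give $f_m\le c\,m^{t/2}$.

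Under $\mathbb P_{k-1}$, the message $M_k$ has its original law and is independent of $S_{k-1}$. Also $\theta_k+1\le cAk$. Hölder's inequality, (6), Assumption 1 and Lemma 3 therefore give
$$\sum_k e_k\le c\,A^{2t}\sum_{k\ge1}(k+1)^{4t+(4-\gamma A)(1-t/t')},$$
with $c$ independent of $A$ and $m$. The right side tends to zero as $A\to\infty$. Fix $A$ so that it is at most $\frac12$.

Induction in (5) now yields $\Phi(n)\le c\,n^{t/2}$, which is the first claim. Appendix C replaces $f_m$ by a constant for singular channels, which gives the second. ∎

## V. Running Time

**Theorem 3.** *Under Assumption 1, both protocols of Theorem 2 have the following properties.*

*(i) If $\xi$ is not constant, then $\mathbb E\,T=O(n)$.*

*(ii) If $\xi$ is constant, or is not a function of $X$, then there is a constant $c$ such that, almost surely,*
$$\mathbb P\big(T>jn^c\mid X^n,Y^n\big)\le2^{-j}\qquad(j\ge1,\ n\ge2).$$

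At least one of the two cases always applies, so the expected time is always polynomial.

*Proof.* By Appendices B and C, a node of depth $i$ costs $\mathrm{poly}(i)$ operations, including the race entries of its candidates. Encoding and decoding a winner of depth $k$ costs $(J+N)\,\mathrm{poly}(k)$ operations.

(i) Let $n_i$ be the number of nodes of depth $i$ that enter the queue in one trial. For $i\ge2$, each such node has a regular grandparent, whose score is at least $(R-\kappa)(i-2)-b_i$. Along a fixed path of the tree, the pairs of inputs and samples are i.i.d. $P_X\times Q$, and $r^{1+t}$ has mean $2^{tC}$ under this law. Markov's inequality gives
$$\mathbb E\,n_i\le2^{\theta_i}\,2^{tC(i-2)-(1+t)[(R-\kappa)(i-2)-b_i]}\le c\,2^{(4+t)b_i}\,2^{-i(\Delta-(2+t)\kappa)}\le\mathrm{poly}(i)\,2^{-i\Delta/2}.$$
One trial therefore takes $O(1)$ expected operations, uniformly in $m$. By Lemma 1 and Wald's identity, applied for each input, all trials of a phrase take three times as many.

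Candidate weights are at most one, so the winner has depth $k$ with probability at most $2\,\mathbb E\,n_k$. By Lemma 2, encoding and decoding also take $O(1)$ expected operations. Summing over the $n$ positions at which a phrase could start proves (i).

(ii) If $\xi$ is not a function of $X$, the size alarm is in use. Only a depth begun without an alarm can enqueue nodes. Hence $n_i\le2^{(5+t)b_{i-1}+\theta_i-\theta_{i-1}}=\mathrm{poly}(i)$.

If $\xi$ is constant, then $R=C$ and $\kappa=0$. Every queued node of depth $i$ has weight $2^{C(i-1)-\theta_i}\ge2^{-C-1-3b_i}$. Since $\Omega<3$, again $n_i\le\mathrm{poly}(i)$.

In both cases, $T\le\mathrm{poly}(n)\sum(J+N)$, where the sum runs over at most $n$ phrases. Lemma 2 and a union bound finish the proof. ∎

**Remark 1.** In case (ii), polynomially many shared uniform variables per trial, read in order, suffice for polynomial time.

Add a flag bit, and send the whole label whenever $N>t\theta_k$. By Lemma 2, this multiplies $e_k$ and $f_m$ by a constant independent of $A$. The two parties now read at most $d=\mathrm{poly}(n)$ shared variables per trial. Each can be generated from one uniform variable, and its address is an integer $z$ of $O(n)$ bits.

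Use $\sum_{j<d}V_jz^j \bmod 1$ as the uniform variable at address $z$, where $V_0,\dots,V_{d-1}$ are shared independent uniforms. Any $d$ of these values at distinct addresses are independent and uniform, because a nonsingular integer matrix preserves the uniform measure on the torus. The law of each trial is therefore unchanged.

## VI. Consequences and Examples

Theorems 1–3 together give the main result.

**Corollary 1.** *Let $t>0$, and suppose that Assumption 1 holds for $Q=Q^*$. Then*
$$L_n^*(t)=nI^{\rm s}_{1+t}(X;Y)+\rho_n+O(1),$$
*and an exact protocol attains $L_n^*(t)+O(1)$ in polynomial expected time. The expected time is $O(n)$ unless $\xi$ is constant.*

*Discrete channels.* On finite alphabets $r$ is bounded, so the corollary covers every discrete memoryless channel and every input distribution. For the binary symmetric channel with uniform input and crossover probability $0<p<\frac12$, the cost is
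$$n+\frac nt\log\big(p^{1+t}+(1-p)^{1+t}\big)+\tfrac12\log n+O(1),$$
and both parts of Theorem 3 apply.

*The Gaussian channel.* Let $X$ be centered normal with variance $\sigma^2>0$, and let the channel add standard normal noise. Then $Q^*$ is centered normal with variance $1+(1+t)\sigma^2$. The Gaussian integral $\mathbb E\,2^{t'\xi}$ converges when
$$\frac{t'}{1+(1+t)\sigma^2}<\frac{1+t'}{1+(1+t')\sigma^2},$$
which holds for $t'$ near $t$.

For $\Pi$, send the integer nearest to $x$, and then use rejection sampling from the normal law of variance 2 centered at that integer. The density ratio is less than 2, and Elias coding gives $|M|$ finite exponential moments of every order. The cost
$$\frac n2\log\big(1+(1+t)\sigma^2\big)+\tfrac12\log n+O(1)$$
is therefore optimal, and it is attained with both guarantees of Theorem 3.

Taking $X$ to be constant gives a result for the exact sampling problem of [1].

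**Corollary 2.** *Let $t>0$, and let $dP/dQ$ be bounded and not $P$-almost surely constant. A sample from $P^{\otimes n}$ can be communicated in $O(n)$ expected time with*
$$L(t)\le nD_{1+t}(P\|Q)+\tfrac12\log n+O(1).$$
*The receiver needs to know only $Q$ and the three numbers $R,\kappa,A$.*

This attains the optimal rate found in [1], and it covers the Laplacian examples there. The shared sequences from which the sender chooses form a tree, whereas in [1] they are independent.

**Corollary 3.** *Let $t>0$, let $W$ have finite alphabets, and let $Q$ attain the Sibson capacity $C^{\rm s}_{1+t}=\min_Q\max_xD_{1+t}(W(\cdot\mid x)\|Q)$. Suppose that no $r(x,\cdot)$ is constant on the support of $W(\cdot\mid x)$. Then there is a protocol that, for every input sequence, is exact, has Campbell cost at most $nC^{\rm s}_{1+t}+O(\log n)$, and satisfies the bound of Theorem 3(ii).*

*Proof.* The sender transmits the type of $x^n$. Both parties apply a shared uniformly random permutation and run the protocol with $P_X$ equal to that type. For this input law, $C\le C^{\rm s}_{1+t}$. The permuted input is an i.i.d. sequence conditioned on an event of probability at least $(n+1)^{-|\mathcal X|}$. This conditioning adds $O(\log n)$ to the cost.

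It remains to check that the constants are uniform over types. The values of $\xi$ lie in a fixed finite set, $\Pi$ is a fixed rejection sampler, and $\Delta'$ is at least the minimum over $x$ of $D(\tilde P_{Y|X=x}\|W(\cdot\mid x))>0$. By Hoeffding's lemma, the exponents $\nu$ and $s$ in Appendix A can then be chosen uniformly, and so can $A$. ∎

Since $C^{\rm s}_{1+t}=\max_{P_X}I^{\rm s}_{1+t}(X;Y)$ [22], Theorem 1 shows that this worst-case cost is optimal up to the $O(\log n)$ term.

## VII. Conclusion

For each fixed $t>0$, and under Assumption 1 with Sibson's proposal, the optimal Campbell cost of a memoryless channel can be reached to within a constant by a fast exact protocol. The outcomes that determine the cost pose a decoding problem with a positive rate margin, and that margin makes a tree search efficient.

The margin $\Delta$ vanishes as $t\to0$. Our constants, which we have not optimized and which are large, then diverge, so the argument says nothing about expected length. We also leave open whether the exceptional cases in Theorem 3 can be removed.

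## Appendix

### A. Proof of Lemma 3

All probabilities are under $\mathbb P_{k-1}$. On $\mathcal E_k$, the nodes $v_1,\dots,v_{k-1}$ were open and have scores $S_1,\dots,S_{k-1}$. At least one of the following four events has therefore occurred.

*1) The last letter has $\log r(X_k,Y_k)>b_k$.* This pair is not tilted. By Markov's inequality, the probability is at most $2^{tC}(k+2)^{-tA}$.

*2) The parent of $v_k$ is not regular.* Choose $\nu\in(0,1]$ with $\tilde{\mathbb E}\,2^{\pm\nu(\xi-R)}\le2^{\nu\kappa}$. If $\kappa>0$, this is possible because $\xi-R$ has mean zero and a finite moment generating function near zero. If $\kappa=0$, then $\xi=R$ and any $\nu$ works. By the Chernoff bound, each of the $k$ inequalities in (3) fails with probability at most $2^{-\nu b_{k-1}}$. The total is at most $k(k+1)^{-\nu A}$.

*3) The first alarm is a weight alarm at depth $i\in\{k-1,k\}$.* Condition on the inputs, the spine, the outputs $Y_l$ and all smaller depths. At the start of depth $i$ we have $\Omega\le2-1/i$. The alarm thus requires an increase of more than $1/(i(i+1))$ within depth $i$. By (4) and $A\ge4$, the spine node supplies at most half of this.

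Until the alarm, the changes caused by the other nodes are initial terms of a sequence of independent centered variables. By (4), their total variance is at most $2\cdot2^{-b_i}$. Kolmogorov's maximal inequality bounds the probability by
$$8\,i^2(i+1)^2\,2^{-b_i}\le8(k+1)^{4-A}.$$

*4) The size alarm is raised at depth $k$.* Here $\Delta'>0$. Put $\chi(x)=\psi(x)\,2^{-tR+(2+t)\kappa}$, so that $\tilde{\mathbb E}\log\chi(X)=-\Delta'/2$. For $t(1+s)\le t'$, Jensen's inequality gives
$$\tilde{\mathbb E}\,\psi(X)^s=2^{-tC}\,\mathbb E\,\psi(X)^{1+s}\le2^{-tC}\,\mathbb E\,2^{t(1+s)\xi}<\infty.$$
Hence $\tilde{\mathbb E}\,\chi(X)^s\le1$ for some $s\in(0,1]$.

Let $k\ge2$. Divide the nodes of depth $k$ into groups $j=1,\dots,k-1$, where $j-1$ is the largest depth not exceeding $k-2$ at which the node's ancestor lies on the spine (the root counts as a spine node). Group $j$ has at most
$$2^{\theta_k-\theta_{j-1}}\le2^{(R+\kappa)(k-j+1)+3b_k+1}$$
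members. A member is queued only if its grandparent is regular. This requires
$$\sum_{l=j}^{k-2}\log r(X_l,U_l)\ge(R-\kappa)(k-1-j)-b_k,$$
where the $U_l$ are the samples on its path. These samples are off the spine, so they are independent draws from $Q$.

Condition on the inputs and apply Markov's inequality with exponent $1+t$. The conditional expectation of the number of queued nodes of depth $k$ is then at most
$$c\,2^{(4+t)b_k}\sum_{j}\ \prod_{l=j}^{k-2}\chi(X_l).$$
For $k=1$ the same bound holds with a single empty product. All inputs appearing here are tilted. Using $\min(1,a)\le a^s$ and the subadditivity of $a\mapsto a^s$, the probability of the alarm is at most
$$\mathbb E_{k-1}\Big[\Big(c\,2^{-b_k}\sum_j\prod_l\chi(X_l)\Big)^s\Big]\le c\,k\,(k+2)^{-sA}.$$

Adding the four bounds proves the lemma with $\gamma=\min(t,\nu,s)$, where $s=1$ if the size alarm is not used. ∎

### B. Implementing the Exponential Arrays

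We use the top-down construction of [20]. Let the labels be $\{0,1\}^\theta$. For each string $p$ of length at most $\theta$, we define the minimum $E(p)$ of the entries below $p$.

Let $E(\emptyset)$ be exponential with rate $2^\theta$. Attach to each string $p$ of length less than $\theta$ an independent fair coin and an independent exponential of rate $2^{\theta-|p|-1}$. The coin selects the child of $p$ that inherits $E(p)$. The other child receives $E(p)$ plus the exponential.

By memorylessness, the two children receive independent exponentials of rate $2^{\theta-|p|-1}$. By induction, the values at the labels are i.i.d. standard exponentials.

Any entry is computed in $O(\theta)$ steps. The smallest entry below a prefix is found by following the coins. Keeping the branches not taken in a heap lists the $N$ smallest entries in $N\,\mathrm{poly}(\theta)$ steps.

### C. Singular Channels

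Let $\xi=g(Y)$ with $g$ real-valued. We change only the message for a full candidate, so that $h$ need not be described.

For a node of depth $m$ with label $u$ and samples $U_1,\dots,U_m$ on its path, put $h(u)=\lceil(\sum_ig(U_i))^+\rceil$. Both parties can compute this number. For a full candidate it almost surely equals the height.

For each $h'\in\{0,\dots,\theta_m\}$, add to the common randomness an independent uniform mask of $h'$ bits. Let $p$ be the first $h$ bits of the winner's label, added modulo 2 to mask $h$. Call $h'\le h$ *plausible* if the following test succeeds:

1. Add mask $h'$ to the first $h'$ bits of $p$, obtaining a prefix.
2. In the array for full candidates of height $h'$, list the $N$ smallest entries below that prefix.
3. Check whether one of their labels $u$ has $h(u)=h'$.

The true height $h$ is plausible. Let $F$ be the number of plausible $h'<h$. The sender transmits the type bit, Elias codes for $J$, $N$ and $F+1$, and then $p$. The receiver reads $p$ bit by bit and stops at the $(F+1)$th plausible length. The code is prefix-free, and the tests take $N\,\mathrm{poly}(m)$ operations.

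To bound $F$, condition on the tree, the winner, the ratio $\tau$ of Lemma 2, and the winner's array and mask. This fixes $N$ and $p$. The tests for different $h'<h$ are then independent.

Let $\phi_{h'}$ be the fraction of labels with $h(u)=h'$. In array $h'$, the conditioning increases entries only at labels with $h(u)=h'$. Removing these increases can only help the test succeed. Without them, the entries are i.i.d. and the prefix is uniform, so each of the $N$ listed labels is uniform. Hence $h'$ is plausible with probability at most $N\phi_{h'}$.

Since $\sum_{h'}\phi_{h'}\le1$, the count $F$ is a sum of independent indicators with total mean at most $N$. Its conditional moment of order $2t$ is thus at most $cN^{2t}$.

A full phrase now costs at most $S_m^++2\log\big(JN(F+1)\big)+c$ bits. By Lemma 2 and (6), inequality (5) holds with $f_m\le c$. Therefore $\Phi(n)\le c$, which completes the proof of Theorem 2. ∎

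## References

[1] S. Hill, F. Alajaji and T. Linder, "Communication complexity of exact sampling under Rényi information," arXiv:2506.12219, 2025.

[2] L. L. Campbell, "A coding theorem and Rényi's entropy," *Information and Control*, vol. 8, 1965.

[3] F. Jelinek, "Buffer overflow in variable length coding of fixed rate sources," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[4] G. Flamich, S. Hill, F. Alajaji and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279, 2026.

[5] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[6] D. Goc and G. Flamich, "On channel simulation with causal rejection samplers," *Proc. IEEE ISIT*, 2024.

[7] R. Sibson, "Information radius," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 14, 1969.

[8] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

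[9] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[10] S. M. Sriramu and A. B. Wagner, "Optimal redundancy in exact channel synthesis," *Proc. IEEE ISIT*, 2024.

[11] G. Flamich, S. Markou and J. M. Hernández-Lobato, "Fast relative entropy coding with A* coding," *Proc. ICML*, 2022.

[12] S. M. Sriramu, R. Barz, E. Polito and A. B. Wagner, "Fast channel simulation via error-correcting codes," *Proc. NeurIPS*, 2024.

[13] J. Rowan, B. Phan and A. J. Khisti, "Scalable discrete-to-continuous channel simulation for compression and privacy," arXiv:2609.12067, 2026.

[14] G. Flamich, M. Havasi and J. M. Hernández-Lobato, "Compressing images by encoding their latent representations with relative entropy coding," *Proc. NeurIPS*, 2020.

[15] R. M. Fano, "A heuristic discussion of probabilistic decoding," *IEEE Trans. Inf. Theory*, vol. 9, 1963.

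[16] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[17] R. G. Gallager, "Tree encoding for symmetric sources with a distortion measure," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[18] R. Lyons, R. Pemantle and Y. Peres, "Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes," *Ann. Probab.*, vol. 23, 1995.

[19] C. Andrieu, A. Doucet and R. Holenstein, "Particle Markov chain Monte Carlo methods," *J. Roy. Statist. Soc. B*, vol. 72, 2010.

[20] C. J. Maddison, D. Tarlow and T. Minka, "A* sampling," *Proc. NeurIPS*, 2014.

[21] C. G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 5, 1966.

[22] I. Csiszár, "Generalized cutoff rates and Rényi's information measures," *IEEE Trans. Inf. Theory*, vol. 41, 1995.
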